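# Sharp constants in the secant stepsize rule of inertial Mann CQ algorithms for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Peeyada, Fulga and Cholamjiak equipped an inertial Mann relaxed CQ algorithm with a stepsize rule built from two secant quotients with constants $\rho_1,\rho_2\in(0,2)$. Their first stepsize must be below $2/\|\mathcal A\|^2$. We determine exactly when this restriction can be dropped, for a constant Mann parameter $\alpha\in(0,1]$, summable inertial terms, and each quotient applied at every iteration at which it is defined. With half-space relaxations, weak convergence holds for all solvable problems and all first stepsizes if and only if $\rho_1\le1-\alpha/2$. With exact projections, it holds if and only if
$$\rho_1^2\le 1+\max\{0,\,1-(1-\alpha)\rho_2\}^2 .$$
The latter condition also suffices for solvable composite convex problems whose smooth part has a globally Lipschitz gradient. In particular, the best constant in the nonincreasing secant rule for the forward–backward method on this class is $\sqrt2$.

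**Keywords:** split feasibility problem; self-adaptive stepsize; Mann iteration; inertial technique; counterexample

**Mathematics Subject Classification:** 47J25, 65K05, 90C25

## 1. Introduction

Let $\mathcal A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of
$$\Omega:=\{\mu\in C:\mathcal A\mu\in Q\}.\tag{1.1}$$
If $\Omega\neq\emptyset$, this is the set of minimizers over $C$ of
$$f(\mu):=\tfrac12\|(I-P_Q)\mathcal A\mu\|^2 .\tag{1.2}$$

In 2002, Byrne [3] introduced the CQ algorithm
$$\mu_{n+1}=P_C(\mu_n-\lambda\nabla f(\mu_n)),\qquad 0<\lambda<2/\|\mathcal A\|^2.\tag{1.3}$$
Yang [19] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$, and $f$ by the corresponding function $f_n$. López et al. [9] avoided the norm $\|\mathcal A\|$ with a stepsize that relies on the optimal value being zero.

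Another way to avoid the norm is to estimate the Lipschitz constant of $\nabla f$ by secants. Qu and Xiu [15] did so in a line search for the SFP. For the forward–backward method, Bello Cruz and Nghia [2] used a secant line search with a constant below $1/2$, and Salzo [16] allowed any constant below $1$. If $z_n$ denotes the forward–backward step from $\mu_n$, the version without a line search is
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\rho\|\mu_n-z_n\|}{\|\nabla f(\mu_n)-\nabla f(z_n)\|}\Big\}.\tag{1.4}$$
Gibali and Thong [5] and Yang and Liu [18] used this rule with $\rho<1$ in methods of Tseng type.

Malitsky and Mishchenko [10, 11] obtained secant rules for the gradient method with constants $1/2$ and $1/\sqrt2$; see [8, 11] for refined and proximal versions. Those rules also let the stepsize grow, and they need only a locally Lipschitz gradient. For quadratic $f$, Hoai and Thai [7] admit constants below $2$ in a related rule. For a general smooth convex $f$ and an arbitrary $\lambda_1$, we know of no convergence theorem for (1.4) with $\rho>1$, and of no example locating the limit.

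In 2023, Suantai, Peeyada, Fulga and Cholamjiak [17] studied the iteration
$$\begin{cases}\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1}),\\ z_n=P_{C_n}(\nu_n-\lambda_n\nabla f_n(\nu_n)),\\ \mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nz_n.\end{cases}\tag{1.5}$$
The Mann step supplies a third point, and their Algorithm 3.3 uses it for a second secant:
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\rho_1\|\nu_n-z_n\|}{\|\nabla f_n(\nu_n)-\nabla f_n(z_n)\|},\ \frac{\rho_2\|\mu_{n+1}-z_n\|}{\|\nabla f_n(\mu_{n+1})-\nabla f_n(z_n)\|}\Big\}.\tag{1.6}$$
They allow all $\rho_1,\rho_2\in(0,2)$. However, they require $\lambda_1<2/\|\mathcal A\|^2$, and after finitely many iterations they switch to $2/(n\|\mathcal A\|^2)$. Thus the operator norm is still needed.

In this paper, we find how much of this range survives when (1.6) is used at all iterations and $\lambda_1$ is arbitrary. We take $\alpha_n\equiv\alpha\in(0,1]$, assume that the inertial terms are summable, and put
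$$\theta:=\max\{0,\ 1-(1-\alpha)\rho_2\}.\tag{1.7}$$
Convergence below means weak convergence to a solution for every solvable SFP.

- With exact projections, convergence holds for all $\lambda_1$ if and only if $\rho_1^2\le1+\theta^2$. Beyond this bound, it fails for an open set of initial data, in a finite dimension that depends on the parameters (Theorems 3.2 and 3.3).
- With exact projections, $\alpha=1$ and a given $s\ge2$, convergence holds for all $\lambda_1\le s/\|\mathcal A\|^2$ if and only if $\rho_1^2(1-1/s)<2$ (Theorems 3.2 and 3.4).
- With half-spaces, convergence holds for all $\lambda_1$ if and only if $\rho_1\le1-\alpha/2$, whatever $\rho_2$ is (Theorem 3.5).

So the best constant in (1.4) for the forward–backward method is $\sqrt2$. With the first secant alone, any Mann parameter $\alpha<1$ lowers it to $1$. The second secant of [17] recovers part of the loss precisely when $(1-\alpha)\rho_2<1$.

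Two ideas in our convergence proof come from [10, 11]: bounding the norm of a subgradient by a decrease of the objective, and comparing that subgradient with the next step. Symmetric cycles and their orthogonal sums serve as counterexamples for the heavy-ball method in [6, 14]. Our cycles are built on the function $\max_jx^j$, familiar from lower bounds in nonsmooth optimization [12].

## 2. Preliminaries

We write $[t]_+=\max\{t,0\}$ and denote the indicator function of $C$ by $\iota_C$. For a proper lower semicontinuous convex function $g$, the point $z=\operatorname{prox}_{\lambda g}(x)$ is characterized by $x-z\in\lambda\partial g(z)$. In particular, $\operatorname{prox}_{\lambda\iota_C}=P_C$. The function (1.2) is convex, and its gradient $\mathcal A^*(I-P_Q)\mathcal A$ is $\|\mathcal A\|^2$-Lipschitz.

**Lemma 2.1.** [1] *If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then for all $x,z$,*
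$$f(x)\ge f(z)+\langle\nabla f(z),x-z\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(z)\|^2 .$$

**Lemma 2.2.** [1] *Let nonnegative sequences satisfy $a_{n+1}\le(1+\gamma_n)a_n-b_n+\beta_n$ for large $n$, where $\sum\gamma_n<\infty$ and $\sum\beta_n<\infty$. Then $\{a_n\}$ converges and $\sum b_n<\infty$.*

**Lemma 2.3.** [13] *Let $\emptyset\ne S\subseteq H_1$. Suppose that $\{\|\mu_n-\mu^*\|\}$ converges for every $\mu^*\in S$ and that $S$ contains all weak cluster points of $\{\mu_n\}$. Then $\{\mu_n\}$ converges weakly to a point of $S$.*

Our examples use the following periodic sequences. For an integer $K\ge2$, let $E_K=\{x\in\mathbb R^K:\sum_jx^j=0\}$. Indices are taken modulo $K$, and $\overline k\in\{0,\dots,K-1\}$ is the residue of $k$. Let $v_j$ be the projection of the $j$th unit vector onto $E_K$. Then
$$\langle v_j,x\rangle=x^j\ \ (x\in E_K),\qquad\|v_j\|^2=1-\tfrac1K,\qquad\langle v_i,v_j\rangle=-\tfrac1K\ \ (i\not\equiv j).\tag{2.1}$$
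Define $w_n\in E_K$ by $w_n^j=\frac{K-1}{2K}-\frac{\overline{j-n}}K$. Its largest coordinate is $w_n^n=\frac{K-1}{2K}$, and its smallest is $w_n^{n-1}=-\frac{K-1}{2K}$. Comparing coordinates gives
$$w_{n+1}=w_n-v_n,\qquad\langle v_n,w_n-w_{n-k}\rangle=\overline k/K.\tag{2.2}$$

## 3. Main results

We treat two versions of one algorithm.

In the *exact version*, $f:H_1\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g$ is proper, lower semicontinuous and convex. We assume that $F=f+g$ has a nonempty set $S$ of minimizers, and we put $f_n=f$ and $g_n=g$. A solvable SFP is the case (1.2) with $g=\iota_C$, $L=\|\mathcal A\|^2$ and $S=\Omega$.

In the *relaxed version*, as in [17], $C=\{c\le0\}$ and $Q=\{q\le0\}$. Here $c$ and $q$ are real-valued, lower semicontinuous and convex, with subdifferentials bounded on bounded sets. We assume $S:=\Omega\ne\emptyset$ and put $L=\|\mathcal A\|^2$. For $c_n'\in\partial c(\nu_n)$ and $q_n'\in\partial q(\mathcal A\nu_n)$, let
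$$C_n=\{x:c(\nu_n)\le\langle c_n',\nu_n-x\rangle\},\qquad Q_n=\{y:q(\mathcal A\nu_n)\le\langle q_n',\mathcal A\nu_n-y\rangle\}.\tag{3.1}$$
These sets contain $C$ and $Q$. We put $f_n=\frac12\|(I-P_{Q_n})\mathcal A(\cdot)\|^2$ and $g_n=\iota_{C_n}$.

**Algorithm 3.1.** Inertial Mann algorithm with two secants

**Initialization:** Choose $\alpha\in(0,1]$, $\rho_1,\rho_2,\lambda_1>0$ and $\mu_0,\mu_1\in H_1$. For $n\ge1$, do the following.

**Step 1.** Choose $\sigma_n\ge0$ and set $\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1})$.

**Step 2.** Set $z_n=\operatorname{prox}_{\lambda_ng_n}(\nu_n-\lambda_n\nabla f_n(\nu_n))$.

**Step 3.** Set $\mu_{n+1}=(1-\alpha)\nu_n+\alpha z_n$. Define $\lambda_{n+1}$ by (1.6), omitting any quotient whose denominator is zero.

In [17], both quotients are omitted when either denominator vanishes. Our convergence theorems use the convention of Step 3, while our counterexamples hold under either convention.

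The convergence theorems assume
$$\sum_{n=1}^\infty\epsilon_n<\infty,\qquad\epsilon_n:=\sigma_n\|\mu_n-\mu_{n-1}\|,\tag{3.2}$$
which follows from condition (3.7) of [17]. For every $\mu^*$,
$$\|\nu_n-\mu^*\|^2\le(1+\epsilon_n)\|\mu_n-\mu^*\|^2+\epsilon_n+\epsilon_n^2.\tag{3.3}$$

**Lemma 3.1.** *In either version, let $F_n=f_n+g_n$ and*
$$\tau_n=\frac{\lambda_n\|\nabla f_n(\nu_n)-\nabla f_n(z_n)\|}{\|\nu_n-z_n\|},$$
*with $\tau_n=0$ if $\nu_n=z_n$. Then:*

(i) *$\{\lambda_n\}$ has a positive limit, and $\limsup\tau_n\le\rho_1$.*

(ii) *For every $\mu^*\in S$,*
$$\|\mu_{n+1}-\mu^*\|^2\le\|\nu_n-\mu^*\|^2-2\alpha\lambda_n\big(F_n(z_n)-F_n(\mu^*)\big)-\alpha\Big(2-\alpha-2\tau_n+\frac{\tau_n^2}{\lambda_nL}\Big)\|\nu_n-z_n\|^2 .$$

*Proof.* (i) The stepsizes are nonincreasing and at least $\min\{\lambda_1,\rho_1/L,\rho_2/L\}$. Also, $\tau_n\le\rho_1\lambda_n/\lambda_{n+1}$.

(ii) Put $w=\nu_n-z_n$ and $e=\nabla f_n(\nu_n)-\nabla f_n(z_n)$. Step 2 gives
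$$\langle w,z_n-\mu^*\rangle\ge\lambda_n\big(g_n(z_n)-g_n(\mu^*)+\langle\nabla f_n(\nu_n),z_n-\mu^*\rangle\big).$$
By convexity and Lemma 2.1,
$$\begin{aligned}\langle\nabla f_n(\nu_n),z_n-\mu^*\rangle&\ge f_n(\nu_n)-f_n(\mu^*)-\langle\nabla f_n(\nu_n),w\rangle\\&\ge f_n(z_n)-f_n(\mu^*)-\langle e,w\rangle+\tfrac1{2L}\|e\|^2 .\end{aligned}$$
Hence
$$\langle w,\nu_n-\mu^*\rangle\ge\lambda_n\big(F_n(z_n)-F_n(\mu^*)\big)+\Big(1-\tau_n+\frac{\tau_n^2}{2\lambda_nL}\Big)\|w\|^2 .$$
Expanding $\|\nu_n-\alpha w-\mu^*\|^2$ proves the claim. □

For $\rho_1>1$, the last term in (ii) can have the wrong sign, and the objective can increase. We control these increases through the length of the following step.

**Theorem 3.2.** *Consider the exact version. Assume (3.2) and*
$$\rho_1^2\Big(1-\frac1{\lambda_1L}\Big)<1+\theta^2.\tag{3.4}$$
*In particular, $\lambda_1$ may be arbitrary when $\rho_1^2\le1+\theta^2$. Then:*

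(i) *$\{\mu_n\}$ converges weakly to a point of $S$, and $\sum(F(z_n)-\min F)<\infty$.*

(ii) *If also $\sum n\epsilon_n^2<\infty$, then $F(z_n)-\min F=o(1/n)$.*

*Proof.* Multiply $f$ and $g$ by $\lim\lambda_n$ and divide all stepsizes by this number. This changes neither the iterates nor $\lambda_1L$. We may therefore assume $\lambda_n\to1$, and also $\min F=0$. Now $\lambda_1\ge1$, so (3.4) gives
$$2\kappa:=1+\theta^2-\rho_1^2[1-1/L]_+>0 .$$

The inertial points may lie outside $\operatorname{dom}g$. We compare them with the points
$$x_1=z_1,\qquad x_{n+1}=(1-\alpha)x_n+\alpha z_n,$$
which belong to $\operatorname{dom}g$. Let $\delta_n=\|\nu_n-x_n\|$. Then $\|\mu_{n+1}-x_{n+1}\|=(1-\alpha)\delta_n$, and so
$$\delta_{n+1}^2\le\big((1-\alpha)\delta_n+\epsilon_{n+1}\big)^2\le(1-\alpha)\delta_n^2+\epsilon_{n+1}^2/\alpha .$$
Thus $\sum\delta_n^2<\infty$. Under the hypothesis of (ii), also $\sum n\delta_n^2<\infty$.

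Define
$$\begin{aligned}d_n&=x_n-z_n,& b_n&=\lambda_n^{-1}(\nu_n-z_n)-\nabla f(\nu_n)\in\partial g(z_n),\\ e_n&=\nabla f(x_n)-\nabla f(z_n),& e_n'&=\nabla f(x_{n+1})-\nabla f(z_n),\\ u_n&=\nabla f(x_n)+b_n-d_n,& G_n&=\nabla f(z_n)+b_n=d_n-e_n+u_n,\end{aligned}$$
and $B_n=g(x_n)-g(z_n)-\langle b_n,d_n\rangle\ge0$. The rule (1.6), the Lipschitz condition and $\lambda_n\to1$ imply
$$\begin{aligned}\|u_n\|&\le o(1)\|d_n\|+O(\delta_n),\\ \|e_n\|&\le(\rho_1+o(1))\|d_n\|+O(\delta_n),\\ \|e_n'\|&\le((1-\alpha)\rho_2+o(1))\|d_n\|+O(\delta_n).\end{aligned}\tag{3.5}$$
Below, $R_n$ denotes a remainder that may change from line to line and satisfies
$$|R_n|\le o(1)\|d_n\|^2+O(\delta_n\|d_n\|+\delta_n^2).$$
For every $\eta>0$, there is then an $M$ with $|R_n|\le\eta\|d_n\|^2+M\delta_n^2$ for large $n$.

We need three estimates. First, Lemma 2.1 gives
$$F(x_n)-F(z_n)\ge\langle G_n,d_n\rangle+B_n+\tfrac1{2L}\|e_n\|^2.\tag{3.6}$$
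Since $2\langle G_n,d_n\rangle=\|G_n\|^2+\|d_n\|^2-\|e_n-u_n\|^2$, it follows from (3.5) that
$$F(x_n)-F(z_n)\ge\tfrac12\|G_n\|^2+\big(\kappa-\tfrac{\theta^2}2\big)\|d_n\|^2+B_n+R_n.\tag{3.7}$$

Second, we claim that
$$\|G_n\|^2\ge\theta\|G_n+e_n'\|^2-\theta(1-\theta)\|d_n\|^2+R_n.\tag{3.8}$$
This is trivial for $\theta=0$. If $\theta=1$, then $\alpha=1$ and $e_n'=0$. If $0<\theta<1$, then $(1-\alpha)\rho_2=1-\theta$, and (3.8) follows from (3.5) and
$$\|G_n+e_n'\|^2\le\frac{\|G_n\|^2}{\theta}+\frac{\|e_n'\|^2}{1-\theta}.$$

Third, the function $D(y)=g(y)-g(z_n)-\langle b_n,y-z_n\rangle$ is convex and nonnegative, with $D(z_n)=0$ and $D(x_n)=B_n$. Therefore
$$B_{n+1}-\langle b_n-b_{n+1},d_{n+1}\rangle=D(x_{n+1})-D(z_{n+1})\le(1-\alpha)B_n\le B_n .$$
As $G_n+e_n'=d_{n+1}+u_{n+1}+b_n-b_{n+1}$, we obtain
$$\begin{aligned}\tfrac12\|G_n+e_n'\|^2&\ge\langle G_n+e_n',d_{n+1}\rangle-\tfrac12\|d_{n+1}\|^2\\&\ge\tfrac12\|d_{n+1}\|^2+B_{n+1}-B_n+R_{n+1}.\end{aligned}\tag{3.9}$$

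Convexity of $F$ and (3.7)–(3.9) now yield
$$\begin{aligned}\frac{F(x_n)-F(x_{n+1})}\alpha&\ge F(x_n)-F(z_n)\\&\ge\tfrac\theta2\big(\|d_{n+1}\|^2-\|d_n\|^2\big)+\theta(B_{n+1}-B_n)+\kappa\|d_n\|^2+B_n+R_n+\theta R_{n+1}.\end{aligned}$$
Take $\eta=\min\{1/2,\kappa/4\}$ and set
$$\mathcal E_n=F(x_n)/\alpha+\theta B_n+\theta\big(\tfrac12-\eta\big)\|d_n\|^2\ge0 .$$
For some $M$ and all large $n$,
$$\mathcal E_{n+1}\le\mathcal E_n-\tfrac\kappa2\|d_n\|^2-B_n+\beta_n,\qquad\beta_n=M(\delta_n^2+\delta_{n+1}^2).\tag{3.10}$$

(i) By Lemma 2.2, $\sum\|d_n\|^2$ and $\sum B_n$ are finite. Hence $\sum\|\nu_n-z_n\|^2<\infty$, and the last term in Lemma 3.1(ii) is absolutely summable. By (3.3) and Lemma 2.2, $\{\|\mu_n-\mu^*\|\}$ converges for every $\mu^*\in S$, and $\sum F(z_n)<\infty$. Since $\mu_n-z_n\to0$ and $F$ is weakly lower semicontinuous, all weak cluster points of $\{\mu_n\}$ lie in $S$. Lemma 2.3 applies.

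(ii) From $F(x_{n+1})\le(1-\alpha)F(x_n)+\alpha F(z_n)$ we get $\sum F(x_n)<\infty$, and hence $\sum\mathcal E_n<\infty$. By (3.10), for large $n$,
$$(n+1)\mathcal E_{n+1}\le n\mathcal E_n+\mathcal E_n+(n+1)\beta_n .$$
Thus $\{n\mathcal E_n\}$ converges, and its limit is zero because $\sum\mathcal E_n<\infty$. Then (3.10) gives $\|d_n\|^2=o(1/n)$. Finally, (3.5) and (3.6) give
$$F(z_n)\le\alpha\mathcal E_n+O(\|d_n\|^2+\delta_n^2)=o(1/n).\qquad\square$$

We next show that the bound $\rho_1^2\le1+\theta^2$ cannot be improved for any $\alpha$ and $\rho_2$.

**Theorem 3.3.** *Let $\rho_1^2>1+\theta^2$. There exist*

- *a finite-dimensional SFP with $C=H_1$, $\|\mathcal A\|=1$ and $\operatorname{int}\Omega\neq\emptyset$,*
- *a nonempty open set of initial data $(\mu_0,\mu_1,\lambda_1)$, and*
- *a number $\bar\sigma>0$,*

*such that, for these data and any $\sigma_n\in[0,\bar\sigma]$, the exact version never changes its stepsize. The sequence $\{\mu_n\}$ does not converge, and $\mu_n$ and $z_n$ remain in a compact set disjoint from $\Omega$.*

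*Proof.* We construct an attracting cycle that passes both secant tests strictly, and then transfer it to an SFP.

*Choice of the cycle.* If $\alpha<1$, then $0<1-\theta\le(1-\alpha)\rho_2$. We can therefore choose $t\in(\theta,1)$ and $\eta>0$ with
$$(1+\eta)^2+t^2<\rho_1^2,\qquad(1-t)^2+\eta^2<(1-\alpha)^2\rho_2^2,$$
and then $h>0$ with $4h^2<\alpha$ and $8h^2<\eta(1-\alpha)$. If $\alpha=1$, take $t=1$, $\eta=0$ and $0<h<1/2$. In that case the second quotient of (1.6) is absent, and the inequalities involving $\rho_2$ below are to be omitted.

Work in $H_1=E_K$ and put
$$\xi_n=\alpha w_n,\qquad\zeta_n=\xi_n-v_n=\xi_{n+1}-(1-\alpha)v_n,\qquad p_n=tv_{n+1}-\eta v_n .$$
By (2.1), we can fix $K>1+4h^{-4}$ so large that
$$\|v_n-p_n\|<\rho_1\|v_n\|,\qquad\|v_{n+1}-p_n\|<\rho_2(1-\alpha)\|v_n\|.\tag{3.11}$$

*A convex function with these gradients.* Let $\Pi_j$ be the orthogonal projection onto $v_j^\perp$ in $E_K$. For $\gamma\ge0$, define the convex functions
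$$\phi_j(x)=h+\frac{\langle v_j,x-\xi_j\rangle}h+\frac\gamma{\alpha h}\Big(\sqrt{\gamma^2+\|\Pi_j(x-\xi_j)\|^2}-\gamma\Big),$$
$$\psi_j(x)=2h+\frac{\langle p_j,x-\zeta_j\rangle}{2h}.$$
Let $\phi$ be the maximum of all the $\phi_j$ and $\psi_j$, with the $\psi_j$ left out if $\alpha=1$.

First take $\gamma=0$, and let $m=\alpha\frac{K-1}{2K}\ge\alpha/4$. By (2.1) and (2.2),
$$\phi_j(0)=h-\frac mh<0,\qquad\phi_j(\xi_n)=h-\frac{\alpha\,\overline{j-n}}{Kh},\qquad\phi_j(\zeta_n)\le h+\frac{1-\alpha}{Kh}<2h .$$
Suppose $\alpha<1$, and let $x\ne\zeta_j$ be one of the points $0,\xi_n,\zeta_n$. Then
$$x^{j+1}\le m+\frac{1-\alpha}K=\zeta_j^{j+1},\qquad x^j\ge-m\ge\zeta_j^j+\frac{1-\alpha}2 .$$
It follows that $\psi_j(x)\le2h-\eta(1-\alpha)/(4h)<0$.

Thus $\phi(0)<0$, the function $\phi_n$ is the only active piece at $\xi_n$, and for $\alpha<1$ the function $\psi_n$ is the only active piece at $\zeta_n$. These are finitely many strict inequalities, so they persist for a small $\gamma>0$, which we now fix.

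The convex function $\Phi=\frac12[\phi]_+^2$ is positive and smooth on an open set $\mathcal O$ containing all $\xi_n$ and $\zeta_n$. Moreover,
$$\nabla\Phi(\xi_n)=v_n,\qquad\nabla\Phi(\zeta_n)=p_n,\qquad\nabla^2\Phi(\xi_n)=h^{-2}v_nv_n^T+\alpha^{-1}\Pi_n .$$

*The cycle is attracting.* The map $T=I-\alpha\nabla\Phi$ sends $\xi_n$ to $\xi_{n+1}$. Its derivative there is
$$J_n=\big(1-\alpha h^{-2}\|v_n\|^2\big)(I-\Pi_n).$$
The cosine of the angle between $v_n$ and $v_{n+1}$ is $-1/(K-1)$, so
$$\|J_{n+1}J_n\|\le\frac{h^{-4}}{K-1}<\frac14 .$$
The norms $\|u\|_n=\|u\|+2\|J_nu\|$ therefore satisfy $\|J_nu\|_{n+1}\le\frac12\|u\|_n$.

Let $V_n=\{x:\|x-\xi_n\|_n\le\delta\}$. For $x\in V_n$, write $z=x-\nabla\Phi(x)$ and $x^+=Tx$. By (3.11), we can fix $\delta>0$ so small that $V_1,\dots,V_K$ are disjoint and, for all $x\in V_n$,
$$\begin{gathered}x,z,x^+\in\mathcal O,\qquad\|x^+-\xi_{n+1}\|_{n+1}<\tfrac34\delta,\\ \|\nabla\Phi(x)-\nabla\Phi(z)\|<\rho_1\|x-z\|,\qquad\|\nabla\Phi(x^+)-\nabla\Phi(z)\|<\rho_2\|x^+-z\|.\end{gathered}\tag{3.12}$$

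*Transfer to an SFP.* For $\Lambda>0$, let
$$H_2=E_K\times\mathbb R,\qquad\mathcal Ax=(x,0),\qquad C=E_K,\qquad Q=\{(y,r):\phi(y)\le\sqrt\Lambda\,r\}.$$
Then $\Omega=\{\phi\le0\}$ is a neighbourhood of $0$ and is disjoint from $\mathcal O$. The function (1.2) becomes
$$f(x)=\min_y\big\{\tfrac12\|x-y\|^2+\Phi(y)/\Lambda\big\}.$$
The minimizer $y$ satisfies $\|x-y\|^2\le2\Phi(x)/\Lambda$ and $\Lambda\nabla f(x)=\Lambda(x-y)\in\partial\Phi(y)$. Hence $\Lambda\nabla f\to\nabla\Phi$ uniformly on compact subsets of $\mathcal O$ as $\Lambda\to\infty$.

By compactness of the $V_n$, we can fix a large $\Lambda$ and an open interval of values $\lambda_1$ around it with the following property. The relations (3.12) remain true when $\nabla\Phi$ is replaced by $\lambda_1\nabla f$, including in the definitions of $z$ and $x^+$.

Finally, let $V_n'=\{x:\|x-\xi_n\|_n<\frac34\delta\}$. Choose $\bar\sigma>0$ so that $\mu_{n-1}\in V_{n-1}'$, $\mu_n\in V_n'$ and $\sigma_n\le\bar\sigma$ imply $\nu_n\in V_n$. For $\mu_0\in V_0'$ and $\mu_1\in V_1'$, induction gives $\lambda_n=\lambda_1$ and $\mu_n\in V_n'$ for all $n$. The points $\mu_n$ and $z_n$ then stay in a compact subset of $\mathcal O$, and $\{\mu_n\}$ visits the disjoint compact sets $V_1,\dots,V_K$ cyclically. □

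When $\alpha=1$, condition (3.4) is also sharp for each value $\lambda_1L\ge2$.

**Theorem 3.4.** *Let $\alpha=1$, $s\ge2$ and $\rho_1^2(1-1/s)\ge2$. There is a finite-dimensional solvable SFP with $\mathcal A=I$, $C=H_1$ and $Q$ a polytope on which the exact version, with $\lambda_1=s$ and $\sigma_n=0$, has a periodic orbit outside $\Omega$.*

*Proof.* Choose an even integer $K\in(s,2s]$, and put $a=(1/2-1/s)^{1/2}$ and $b=(1/s-1/K)^{1/2}>0$. Let $v_n,w_n$ be the sequences of Section 2 in $E_K$, and $v_n',w_n'$ those in $E_2$. In $E_K\times E_2$, define the $K$-periodic sequences
$$\xi_n=(aw_n,bw_n'),\qquad p_n=(av_n,bv_n')\ne0,\qquad y_n=\xi_n-p_n/s .$$
Let $Q=\operatorname{conv}\{y_1,\dots,y_K\}$. By (2.1) and (2.2), for $1\le k<K$,
$$\langle p_n,y_n-y_{n-k}\rangle=a^2\Big(\frac kK-\frac1s\Big)+\begin{cases}a^2b^2,&k\text{ odd},\\0,&k\text{ even}.\end{cases}$$
This vanishes for $k=1$. It is nonnegative for $k\ge2$, since $K\le2s$. Hence $P_Q\xi_n=y_n\ne\xi_n$, $s\nabla f(\xi_n)=p_n$, and $\xi_n-s\nabla f(\xi_n)=\xi_{n+1}$.

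All $p_n$ have the same norm, and $y_n-y_{n-1}=-p_{n-1}-(p_n-p_{n-1})/s$. The equality for $k=1$ therefore reads
$$(1-1/s)\|p_n-p_{n-1}\|^2=2\|p_n\|^2 .$$
So the first quotient in (1.6) equals $s\rho_1\sqrt{(1-1/s)/2}\ge s$. The stepsize stays equal to $s$, and $\mu_1=\xi_1$ gives $\mu_n=\xi_n$ for all $n\ge1$. □

In the relaxed version, the secants are computed from the model $f_n$, which vanishes on $\mathcal A^{-1}(Q_n)$. The admissible range is then smaller, and the second secant does not enlarge it.

**Theorem 3.5.** *Consider the relaxed version with any $\rho_2>0$.*

(i) *If $\rho_1\le1-\alpha/2$ and (3.2) holds, then $\{\mu_n\}$ converges weakly to a point of $\Omega$ for every $\lambda_1>0$.*

(ii) *If $\rho_1>1-\alpha/2$, there is an SFP in $\mathbb R^2$ with $\mathcal A=I$ and $\Omega=\{0\}$ on which $\|\mu_n\|$ grows geometrically. This occurs for suitable $\lambda_1>0$ and $\mu_0,\mu_1\in C$, with $\sigma_1=1/2$ and $\sigma_n=0$ for $n\ge2$.*

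*Proof.* (i) The function $2-\alpha-2\tau+\tau^2/(\lambda_1L)$ is positive on $[0,\rho_1]$. By Lemma 3.1(i), the last bracket in Lemma 3.1(ii) is therefore eventually bounded below by a positive constant. For $\mu^*\in\Omega$, we have $F_n(z_n)-F_n(\mu^*)=f_n(z_n)\ge0$. By (3.3) and Lemma 2.2, $\{\|\mu_n-\mu^*\|\}$ converges, $\nu_n-z_n\to0$ and $f_n(z_n)\to0$.

The sequence $\{\nu_n\}$ is bounded, so $\{c_n'\}$ and $\{q_n'\}$ are bounded. Applying (3.1) to $z_n\in C_n$ and $P_{Q_n}\mathcal Az_n\in Q_n$ gives
$$c(\nu_n)\le\|c_n'\|\|\nu_n-z_n\|,\qquad q(\mathcal A\nu_n)\le\|q_n'\|\big(\|\mathcal A\|\|\nu_n-z_n\|+\sqrt{2f_n(z_n)}\big).$$
Both right sides tend to zero, and $\nu_n-\mu_n\to0$. By weak lower semicontinuity, all weak cluster points of $\{\mu_n\}$ lie in $\Omega$. Lemma 2.3 applies.

(ii) Choose $t\in(0,1)$ near $1$ and $k>0$ near $0$ so that
$$\tau:=\frac{2-\alpha+\alpha k/2}{2-\alpha+\alpha t}<\min\{1,\rho_1\}.$$
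For $a>0$, put $\omega=1+ka^2$ and
$$\nu=(a,1),\qquad\nu^+=\omega(-a,1),\qquad d=(d_1,d_2)=\frac{\nu-\nu^+}\alpha,\qquad z=\nu-d .$$
Thus $d_1=(1+\omega)a/\alpha$ and $d_2=-ka^2/\alpha$. Define the positive numbers
$$\beta=\frac{d_1-a}{1-d_2},\qquad\gamma=\frac{\beta d_1-d_2}{\beta+ta}.$$
They satisfy
$$\langle z,(1,\beta)\rangle=0,\qquad d=\gamma(1,-ta)+(d_1-\gamma)(1,\beta).\tag{3.13}$$
As $a\to0$, we have $\beta/a\to2/\alpha-1$ and $\gamma/d_1\to\tau$. Fix $a$ so small that
$$\gamma<d_1,\qquad\gamma\sqrt{1+t^2a^2}<\rho_1\|d\|.\tag{3.14}$$

Let $c(x,y)=|x|+\beta y$ and $q(x,y)=|x|-tay$, so that $\Omega=\{0\}$. Take
$$\lambda_1=\frac{\gamma(1+t^2a^2)}{(1-t)a}.$$
Since $C$ is a convex cone with nonempty interior, there are $\mu_0,\mu_1\in C$ with $\nu_1=\frac32\mu_1-\frac12\mu_0=\nu$. Then
$$C_1=\{x+\beta y\le0\},\qquad Q_1=\{x\le tay\},\qquad\lambda_1\nabla f_1(\nu)=\gamma(1,-ta).$$
By (3.13) and (3.14), $z_1=z$ and $\mu_2=\nu^+$.

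Both of these points have $x<0<y$, so they lie in $Q_1$ and $\nabla f_1$ vanishes at them. The second quotient in (1.6) is omitted, and the first exceeds $\lambda_1$ by (3.14). Hence $\lambda_2=\lambda_1$. The functions $c$ and $q$ are positively homogeneous and even in $x$, so the same step repeats. This gives
$$\mu_n=\omega^{n-1}\big((-1)^{n-1}a,\ 1\big),\qquad n\ge2.\qquad\square$$

**Remark 3.1.** For $\alpha=1$, the boundary $\rho_1^2(1-1/s)=2$ passes through $(\rho_1,s)=(2,2)$, the two upper bounds imposed in [17]. Along this curve, $\rho_1$ decreases to $\sqrt2$ as $s=\lambda_1\|\mathcal A\|^2\to\infty$.

## 4. Application to the training problem

The classifier in [17] is trained by solving
$$\min\big\{\tfrac12\|\mathcal Aw-\mathcal T\|^2:\|w\|_1\le\gamma\big\},\tag{4.1}$$
with $c(w)=\|w\|_1-\gamma$ and $q(y)=\frac12\|y-\mathcal T\|^2$. Theorem 3.2 does not require a zero optimal value. It therefore applies to (4.1) with exact projections even when the data cannot be fitted exactly.

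The parameters selected in [17] are $\alpha=1/2$ and $\rho_1=\rho_2=1.99$. Table 1 gives the limits for an arbitrary first stepsize. They are worst-case limits over all solvable SFPs, and we do not claim that they are sharp on the subclass (4.1).

**Table 1.** Largest $\rho_1$ that guarantees convergence for every $\lambda_1>0$.

| $\alpha$ | $\rho_2$ | Exact version | Relaxed version |
|---|---|---|---|
| $1$ | any | $\sqrt2$ | $1/2$ |
| $1/2$ | $0.2$ | $\sqrt{1.81}$ | $3/4$ |
| $1/2$ | $1$ | $\sqrt{1.25}$ | $3/4$ |
| $1/2$ | $1.99$ | $\sqrt{1.000025}$ | $3/4$ |

The next two examples use the selected parameters and $\sigma_n=0$. Their first stepsizes exceed $2/\|\mathcal A\|^2$, so they do not contradict the convergence theorem of [17].

**Example 4.1.** Apply the relaxed version to (4.1) in $\mathbb R$, with $\mathcal A=1$, $\mathcal T=0$, $\gamma>0$ and $\lambda_1=12$. If $\mu_n>0$ and $\lambda_n=12$, then $C_n=(-\infty,\gamma]$ and $Q_n=(-\infty,\mu_n/2]$. Hence $z_n=-5\mu_n$ and $\mu_{n+1}=-2\mu_n$. The first quotient is $12\rho_1>12$, and the second is omitted. The case $\mu_n<0$ is symmetric. Thus $\mu_n=(-2)^{n-1}\mu_1$ diverges for every $\mu_1\ne0$.

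**Example 4.2.** Apply the exact version with
$$C=H_1=E_6,\qquad\mathcal Ax=(x,0)\in\mathbb R^6\times\mathbb R,\qquad Q=\{(y,r):y^j\le2r\text{ for all }j\}.$$
Then $0\in\Omega$. If $x^j>0$ and all other coordinates of $x$ are at most $\frac45x^j$, the projection of $\mathcal Ax$ onto $\{y^j\le2r\}$ lies in $Q$. In that case $\nabla f(x)=\frac15x^jv_j$. For $\lambda_1=24$, we obtain
$$\mu_1=(5,3,1,-1,-3,-5),\qquad z_1=(-15,7,5,3,1,-1),\qquad\mu_2=(-5,5,3,1,-1,-3).$$
The gradients at these points are $v_1$, $\frac75v_2$ and $v_2$. The two quotients are $120\rho_1/\sqrt{88}$ and $30\rho_2$, and both exceed $24$. Since $\mu_2$ is a cyclic shift of $\mu_1$, the sequence has period six and never enters $\Omega$.

## 5. Conclusions

For a constant Mann parameter and summable inertial terms, we have found all constants for which the two-secant rule (1.6) solves every solvable SFP from every first stepsize. The condition is $\rho_1\le1-\alpha/2$ with half-spaces, and $\rho_1^2\le1+[1-(1-\alpha)\rho_2]_+^2$ with exact projections. For exact projections and $\alpha=1$, we have also found the exact dependence on $\lambda_1\|\mathcal A\|^2\ge2$. We have not determined that dependence for $\alpha<1$, nor the thresholds of the exact version in a fixed dimension.
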